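\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Mn}{\mathfrak{M}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Dimension-Free Minimax Rates for Principal Curves and Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the best curve of length $L$ fitted to $n$ samples from the unit ball of a Hilbert space has excess risk $O(\sqrt{L\log(2L)/n})$, and that every estimator incurs $\Omega(\sqrt{L/n})$ when $n\ge L\ge1$. The previous dimension-free rate was $n^{-1/3}$. More generally, for every compact latent space of diameter at least one, we determine the minimax rate of learning a Lipschitz decoder up to logarithmic factors.
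\end{abstract}

\section{Introduction}

Principal curves and manifolds are nonlinear counterparts of principal components: they summarize a distribution by a low-dimensional set that passes close to the data \citep{hastie1989,kegl2000,smola2001}. Let $B$ be the unit ball of a separable, infinite-dimensional Hilbert space $H$, and let $(Z,d)$ be a compact metric space, called the latent space. Write $\cG(Z)$ for the class of $1$-Lipschitz \emph{decoders} $g:Z\to B$, and define the reconstruction loss by
\[
\ell_g(x)=\min_{z\in Z}\nrm{x-g(z)}^2 .
\]
An estimator observes $n$ independent samples from an unknown distribution $P$ on $B$ and returns a decoder $\hat g\in\cG(Z)$. Writing $Pf=\int f\,dP$, the minimax excess risk is
\[
\Mn(Z)=\inf_{\hat g}\sup_{P}\Big\{\E\,P\ell_{\hat g}-\inf_{g\in\cG(Z)}P\ell_g\Big\}.
\]
For $Z=[0,L]$ the decoders are the curves of length at most $L$, and this is the principal curve problem of \citet{kegl2000}. A cube $Z=[0,L]^m$ gives principal surfaces, or equivalently autoencoders with $m$ latent coordinates, a Lipschitz decoder and an optimal encoder. A space of $k$ points at mutual distance $2$ gives $k$-means.

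\citet{kegl2000} proved that polygonal lines achieve excess risk $O(n^{-1/3})$ for curves in $\R^D$, with a constant that depends on $D$. \citet{smola2001} obtained faster rates for smoother decoders, and \citet{biau2012} studied the choice of length. In $\R^D$, standard chaining improves the rate for curves to $\sqrt{DL/n}$, but this bound is vacuous for high-dimensional or kernelized data. To our knowledge, the best dimension-free guarantee comes from the method of \citet{narayanan2010} and \citet{fefferman2016}. One replaces the fitted set by a net of $k$ points and applies the $\tilde O(\sqrt{k/n})$ uniform bound for $k$-means; see also \citet{foster2019} and \citet{appert2021} for that bound. In terms of the truncated covering radii
\[
\eps_k=\min\Big\{1,\ \min_{A\subseteq Z,\,|A|\le k}\ \max_{z\in Z}d(z,A)\Big\},
\]
the method gives
\begin{equation}\label{eq:old}
\Mn(Z)\le\tilde O\Big(\min_{k}\big\{\eps_k+\sqrt{k/n}\big\}\Big).
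\end{equation}
This is $n^{-1/3}$ for curves and $n^{-1/(m+2)}$ for $m$-dimensional surfaces. For $k$-means itself the dimension-free rate is now known to be $\sqrt{k\log k/n}$ for large $n$ \citep{cohenaddad2025,cao2027}. We know of no result that identifies the correct exponent for curves or for Lipschitz surfaces.

We determine these exponents. For curves with $1\le L\le n$ we prove that
\begin{equation}\label{eq:curves}
c\sqrt{\frac{L}{n}}\ \le\ \Mn([0,L])\ \le\ C\sqrt{\frac{L\log(2L)}{n}} .
\end{equation}
The dependence on $n$ is exact. We leave open whether the factor $\sqrt{\log(2L)}$ is needed. For every latent space of diameter at least one we prove that, up to powers of $\log n$,
\begin{equation}\label{eq:new}
\Mn(Z)=\tilde\Theta\Big(\max_{k\le n}\ \eps_k\sqrt{k/n}\Big).
\end{equation}
Thus the two terms that are added in \eqref{eq:old} should be multiplied. For $m$-dimensional surfaces the rate is $n^{-1/\max\{m,2\}}$. Empirical risk minimization attains all of the upper bounds.

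\section{The dimension-free bound for curves}

Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line, and $P_n$ is the empirical measure of the sample. An empirical risk minimizer is a minimizer of $P_n\ell_g$ over $\cG(Z)$. One exists, since we may project onto the span of the sample and apply the Arzel\`a--Ascoli theorem.

\begin{theorem}[Principal curves]\label{thm:curves}
Let $L\ge1$ and let $\hat g$ be an empirical risk minimizer over $\cG([0,L])$. For every distribution $P$ on $B$,
\[
\E\,P\ell_{\hat g}-\inf_{g\in\cG([0,L])}P\ell_g\le C\sqrt{\frac{L\log(2L)}{n}} .
\]
\end{theorem}

\begin{proof}
Let $\cN(T,|\cdot|,u)$ be the least number of balls of radius $u$ in the seminorm $|\cdot|$ that cover $T$. We use the Sudakov inequality and its dual form \citep[Section 3.3]{ledoux1991}. If $\gamma$ is a standard Gaussian vector in a finite-dimensional subspace $H_0$, if $T\subseteq H_0$, and if $|v|$ depends only on the projection of $v$ onto $H_0$, then
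\begin{equation}\label{eq:sudakov}
\log\cN(T,\nrm{\cdot},u)\le\frac{C\,(\E\sup_{v\in T}\ip{\gamma}{v})^2}{u^2},
\qquad
\log\cN(rB,|\cdot|,u)\le\frac{C\,r^2(\E|\gamma|)^2}{u^2}.
\end{equation}

The proof has two ingredients. First, nearby points of a curve differ by short vectors, which are cheap to encode by \eqref{eq:sudakov}. Second, the part of the fitted curve that serves most of the data lies near a small convex set. In $k$-means, every center that serves some data is the mean of its cluster. Length-constrained curves lack this property \citep{delattre2020}, so we use instead that projection onto a convex set cannot lengthen a curve.

We begin with symmetrization. Let $P_n'$ be the empirical measure of an independent sample. Since $\E P_n\ell_{\hat g}\le P\ell_g$ for every $g$, the excess risk is at most $\E(P_n'-P_n)\ell_{\hat g}$. Generate the two samples by drawing $n$ pairs of points and then tossing a fair coin for each pair to decide which member is used for training. Condition on the $2n$ points, let $Q=(P_n+P_n')/2$, and let $H_0$ be their span. Write $\nrm{\cdot}_Q$ for the norm of $L_2(Q)$. With respect to the coins, $(P_n'-P_n)h$ is subgaussian with variance proxy $4\nrm{h}_Q^2/n$. Hence, if a class $\cH$ does not depend on the coins and $\nrm{h}_Q\le r$ on $\cH$, Dudley's inequality gives
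\begin{equation}\label{eq:dudley}
\E\sup_{h\in\cH}|(P_n'-P_n)h|\le\frac{C}{\sqrt n}\int_0^r\sqrt{1+\log\cN(\cH,\nrm{\cdot}_Q,u)}\,du .
\end{equation}

For $\delta\in(0,1]$, put $\tau=\delta^8/L$ and define
\[
K(\delta)=\big\{Q[wX]\ :\ 0\le w\le1/\tau,\ Qw=1\big\},
\]
where $X\sim Q$ and $w$ assigns a weight to each of the $2n$ points. This is a zonoid trimmed region in the sense of \citet{koshevoy1997}. It is a compact convex subset of $B$, it does not depend on the coins, and it contains the mean of every group of training points of $P_n$-mass at least $2\tau$. For each training point $x$, fix a nearest point $y(x)=\hat g(z(x))$ on the fitted curve.

\begin{lemma}\label{lem:local}
For every $\delta\in(0,1]$, we have $P_n\{x:\dist(y(x),K(\delta))>\delta\}\le44\delta^2$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the nearest-point projection onto $K(\delta)$. For $x,y\in B$ put
\[
\psi(x,y)=\nrm{x-\Pi y}^2-\nrm{x-y}^2+\nrm{y-\Pi y}^2=2\ip{x-\Pi y}{y-\Pi y}.
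\]
This function is at most $8$, is $12$-Lipschitz in $y$, is affine in $x$, and is nonpositive when $x\in K(\delta)$. Since $\Pi\circ\hat g\in\cG([0,L])$, optimality of $\hat g$ gives
\[
P_n\nrm{x-\Pi y(x)}^2\ge P_n\ell_{\Pi\circ\hat g}\ge P_n\nrm{x-y(x)}^2 .
\]
Therefore $P_n\dist^2(y(x),K(\delta))\le P_n\psi(x,y(x))$.

Split $[0,L]$ into at most $2L/\delta^4$ intervals of length at most $\delta^4$, and group the training points by the interval containing $z(x)$. Within each group, replace $y(x)$ by the image of the midpoint of the interval. This changes $\psi$ by at most $12\delta^4$. After the replacement, a group of mass at least $2\tau$ makes a nonpositive contribution, because its mean lies in $K(\delta)$. The other groups have total mass at most $4\delta^4$. Thus $P_n\psi(x,y(x))\le44\delta^4$, and Markov's inequality finishes the proof.
\end{proof}

For an integer $l\ge0$, define
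\[
U_l=\big\{y\in B:\dist(y,K(2^{-j}))\le2^{-j}\text{ for all integers }j\ge l\big\}.
\]
Let $\cF_l$ be the class of functions $x\mapsto\dist^2\big(x,\,g([0,L])\cap U_l\big)$ with $g\in\cG([0,L])$. When the intersection is empty, we take the function to be the constant $4$. These classes do not depend on the coins. The next lemma shows that their entropy has exponent less than $2$, so that the integral in \eqref{eq:dudley} converges.

\begin{lemma}\label{lem:entropy}
If $\delta=2^{-j}$ with $j\ge l$, then $\log\cN(\cF_l,\nrm{\cdot}_Q,16\delta)\le CL\delta^{-5/3}\log(2L/\delta)$.
\end{lemma}

\begin{proof}
Split $[0,L]$ into $\lceil L\delta^{-2/3}\rceil$ equal \emph{long} intervals, and split each of these into $\lceil\delta^{-1/3}\rceil$ equal \emph{short} intervals. The number $M$ of short intervals satisfies $L/\delta\le M\le4L/\delta$. Put $p=2+\log M$ and $|v|_p=(Q|\ip{v}{X}|^p)^{1/p}$, and note that $\E|\gamma|_p\le\sqrt p$.

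We need two covers. For every weight $w$ in the definition of $K(\delta)$ and every $\lambda>0$, Jensen's inequality gives
\[
\lambda\,Q[w\ip{\gamma}{X}]\le\log(1/\tau)+\log Qe^{\lambda\ip{\gamma}{X}} .
\]
Taking the supremum over $w$, then expectations, and optimizing $\lambda$, we obtain
\[
\E\sup_{v\in K(\delta)}\ip{\gamma}{v}\le\sqrt{2\log(1/\tau)}\le4\sqrt p .
\]
Cover $K(\delta)$ by Hilbert balls of radius $\sqrt\delta$, and cover each such ball at radius $\delta$ in $|\cdot|_p$. The two inequalities in \eqref{eq:sudakov} give the first bound below, and the dual inequality alone gives the second:
\begin{equation}\label{eq:twocovers}
\log\cN(K(\delta),|\cdot|_p,\delta)\le Cp\,\delta^{-1},
\qquad
\log\cN(2\delta^{2/3}B,|\cdot|_p,\delta)\le Cp\,\delta^{-2/3}.
\end{equation}

Now let $f=\dist^2(\cdot,S)$, where $S=g([0,L])\cap U_l$ is nonempty. Call a short interval $a$ active if its image meets $S$, and choose a point $y_a\in S$ in that image. For each long interval containing an active one, choose a point $\mu\in K(\delta)$ within distance $\delta$ of one of its points $y_a$. All points $y_a$ from this long interval then satisfy $\nrm{y_a-\mu}\le2\delta^{2/3}$. Approximate $\mu$ using the first cover in \eqref{eq:twocovers}, and approximate each $y_a-\mu$ using the second. Adding the approximations gives vectors $v_a$ with $|v_a-y_a|_p\le2\delta$. Round $\nrm{y_a}^2$ down to a multiple $q_a$ of $\delta$, and set
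\[
\tilde f(x)=\nrm{x}^2+\min_{a\text{ active}}\big\{q_a-2\ip{v_a}{x}\big\}.
\]
The points $y_a$ form a $\delta$-net of $S$, so $|f(x)-\tilde f(x)|\le5\delta+2\max_a|\ip{v_a-y_a}{x}|$ on $B$. The maximum has $L_p(Q)$ norm at most $2\delta M^{1/p}\le2e\delta$. Hence $\nrm{f-\tilde f}_Q\le16\delta$. Counting the choices of active intervals, vectors and numbers $q_a$, the logarithm of the number of possible functions $\tilde f$ is at most
\[
2L\delta^{-2/3}\cdot Cp\,\delta^{-1}+M\big(Cp\,\delta^{-2/3}+\log(3/\delta)\big)\le CpL\delta^{-5/3}.
\]
One more function covers the case of empty $S$.
\end{proof}

Lemma~\ref{lem:local} says nothing about the second sample. This causes no harm, because deleting part of a curve can only increase the loss. Let $f_l\in\cF_l$ be the function associated with $\hat g$. The sets $U_l$ increase, so $4\ge f_0\ge f_1\ge\dots\ge\ell_{\hat g}$. Summing Lemma~\ref{lem:local} over $\delta=2^{-j}$ with $j\ge l$ gives
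\[
P_n\{f_l\ne\ell_{\hat g}\}\le60\cdot4^{-l}.
\]
For $J$ large enough, $f_J$ therefore agrees with $\ell_{\hat g}$ on all training points. With $h_l=f_l-f_{l+1}$, we get
\begin{equation}\label{eq:telescope}
(P_n'-P_n)\ell_{\hat g}\le(P_n'-P_n)f_J=(P_n'-P_n)f_0+\sum_{l=0}^{J-1}(P_n-P_n')h_l .
\end{equation}
We have $0\le h_l\le4$ and $P_nh_l\le240\cdot4^{-l}$. If the $l$th summand in \eqref{eq:telescope} is positive, then also $Qh_l\le240\cdot4^{-l}$. In that case $h_l$ belongs to
\[
\cH_l=\{0\}\cup\big\{f-f':f\in\cF_l,\ f'\in\cF_{l+1},\ \nrm{f-f'}_Q\le32\cdot2^{-l}\big\}.
\]
So the $l$th summand is always at most $\sup_{h\in\cH_l}|(P_n'-P_n)h|$. For $u\le32\cdot2^{-l}$, cover $\cH_l$ at radius $u$ using covers of $\cF_l$ and $\cF_{l+1}$ at radius $u/4$. By Lemma~\ref{lem:entropy} and \eqref{eq:dudley}, the expectation of this supremum is at most
\[
\frac{C}{\sqrt n}\int_0^{32\cdot2^{-l}}\sqrt{Lu^{-5/3}\log(256L/u)}\,du
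\le C\,2^{-l/6}\sqrt{l+1}\,\sqrt{\frac{L\log(2L)}{n}} .
\]
The term involving $f_0$ obeys the bound for $l=0$. Summing over $l$ proves the theorem.
\end{proof}

\subsection{Optimality}

The loss is quadratic, so one might hope for the rate $1/n$ that holds when fitting a single point. Curves do not admit this rate, and the factor $\sqrt L$ is also necessary.

\begin{proposition}\label{prop:lower}
For all $L\ge1$ and $n\ge1$, we have $\Mn([0,L])\ge c\min\{1,\sqrt{L/n}\}$. The bound is witnessed by distributions in dimension $4\lceil L\rceil$.
\end{proposition}

\begin{proof}
Like the $k$-means lower bound of \citet{bartlett1998}, the proof perturbs a distribution that has many optimal solutions. We do not compute an optimal curve. Instead, we take a rotationally symmetric distribution and show that every optimal curve must break the symmetry. We work with a general latent space $Z$, since the argument is needed again in Section~\ref{sec:general}.

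For each $l\ge0$, fix a set $A_l\subseteq Z$ of at most $2^l$ points with the smallest possible covering radius. Make these sets the levels of a tree, in which the parent of $a\in A_l$ is a nearest point $a^-\in A_{l-1}$. Given $g\in\cG(Z)$, attach the \emph{increment} $g(a)-g(a^-)$ to each node $a$ other than the root, and attach the value of $g$ to the root. Increments at level $l$ have norm at most $b_l$, where $b_0=1$ and $b_l=2\eps_{2^{l-1}}$ for $l\ge1$. Every point of $g(Z)$ is within $2\eps_{2^J}$ of the sum of the increments along some path from the root to level $J$. Put
\begin{equation}\label{eq:energy}
E_l=2^lb_l^2,\qquad\Lambda_J=\Big(\sum_{l=0}^JE_l^{1/3}\Big)^3 .
\end{equation}

\begin{lemma}\label{lem:project}
Let $\Pi_1,\dots,\Pi_k$ be the projections onto mutually orthogonal subspaces $H_1,\dots,H_k$. For every $g\in\cG(Z)$, $J\ge0$ and $s>0$, there are sets $V_j\subseteq H_j$ with $\sum_j|V_j|\le\Lambda_J/s^2$ such that every point of $\Pi_jg(Z)$ is within $s+2\eps_{2^J}$ of $V_j\cup\{0\}$.
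\end{lemma}

\begin{proof}
Let $s_l=s(E_l/\Lambda_J)^{1/3}$, so that $\sum_{l\le J}s_l=s$. Call a node at level $l\le J$ \emph{$j$-large} if its increment $v$ satisfies $\nrm{\Pi_jv}>s_l$. By orthogonality, the number of pairs consisting of an index $j$ and a $j$-large node is at most $\sum_{l\le J:E_l>0}E_l/s_l^2=\Lambda_J/s^2$. For each $j$-large node, put into $V_j$ the sum of the projected increments of that node and its $j$-large ancestors. Along any path, discarding the projected increments of nodes that are not $j$-large changes the sum by at most $s$. What remains belongs to $V_j\cup\{0\}$.
\end{proof}

Write $r_j(g)=\max_z\nrm{\Pi_jg(z)}$. Suppose that $k$, $J$ and $\kappa\ge1$ satisfy
\begin{equation}\label{eq:hyp}
\eps:=\eps_k>0,\qquad\Lambda_J\le\kappa k\eps^2,\qquad\eps_{2^J}\le\eps .
\end{equation}
If $r_j(g)>s+2\eps$, then $V_j$ is nonempty. Hence, for every $g$, every $s>0$ and every set of indices $I$,
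\begin{equation}\label{eq:radii}
\#\{j:r_j(g)>s+2\eps\}\le\frac{\kappa k\eps^2}{s^2},
\qquad
\sum_{j\in I}r_j(g)\le4\eps\sqrt{\kappa k|I|}.
\end{equation}
For the second inequality, bound the sum by $2\eps|I|+\int_0^\infty\min\{|I|,\kappa k\eps^2/s^2\}\,ds$ and use $|I|\le k$.

\begin{lemma}\label{lem:symmetry}
There is a universal $c_*\in(0,1)$ such that, if \eqref{eq:hyp} holds and $\eps_{2^J}\le c_*\kappa^{-2}\eps$, then
\[
\Mn(Z)\ge c\,\kappa^{-24}\,\eps\min\{1,\sqrt{k/n}\}.
\]
\end{lemma}

\begin{proof}
Put $\beta=c_*\kappa^{-2}$. All data points will be unit vectors, for which minimizing the loss is the same as maximizing the \emph{gain}
\[
G_g(x)=1-\ell_g(x)=\max_{y\in g(Z)}\big\{2\ip xy-\nrm y^2\big\}.
\]
Take mutually orthogonal four-dimensional subspaces $H_1,\dots,H_k$. Let $\sigma_j$ be the uniform distribution on the unit sphere of $H_j$, and let $P_0=\frac1k\sum_j\sigma_j$. On the $j$th sphere, $G_g$ is at most $2r_j(g)$ and is $2r_j(g)$-Lipschitz. A cap of radius $\alpha\le2$ in this sphere has measure between $c\alpha^3$ and $C\alpha^3$.

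\emph{A baseline decoder.} Farthest-point selection gives points $z_0,\dots,z_k\in Z$ at mutual distance at least $\eps$. For unit vectors $u_j\in H_j$, define
\begin{equation}\label{eq:bump}
g(z)=\sum_{j=1}^k\big(\eps/2-d(z,z_j)\big)_+\,u_j .
\end{equation}
At most one summand is nonzero at any point. If $z$ and $z'$ activate different summands $i$ and $j$, then $\nrm{g(z)-g(z')}\le\eps-d(z,z_i)-d(z',z_j)\le d(z,z')$. The other cases are immediate, so $g\in\cG(Z)$. The image of $g$ contains $0$ and every $\eps u_j/2$. Its gain is thus nonnegative, and is at least $\eps/4$ whenever $\ip{x}{u_j}\ge1/2$.

Let $g^\star$ maximize $P_0G_g$; it exists for the same reason as an empirical risk minimizer. We have shown that $G^\star:=P_0G_{g^\star}\ge c_0\eps$ for a universal $c_0\in(0,1)$.

\emph{The optimal decoder breaks symmetry.} Let $m_j$ and $M_j$ be the mean and the maximum of $G_{g^\star}$ on the $j$th sphere, and let $I=\{j:m_j\ge c_0\eps/2\}$. By \eqref{eq:radii},
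\[
c_0\eps k/2\le\sum_{j\in I}m_j\le8\eps\sqrt{\kappa k|I|},
\]
so $|I|\ge c_1k/\kappa$ with $c_1=(c_0/16)^2$. Apply Lemma~\ref{lem:project} to $g^\star$ with $s=\beta\eps$, and put $C_1=2+2/\sqrt{c_1}$. Call $j\in I$ \emph{good} if
\[
r_j(g^\star)\le C_1\kappa\eps\qquad\text{and}\qquad|V_j|\le\frac{4\kappa^2}{c_1\beta^2}.
\]
Each condition fails for at most $c_1k/(4\kappa)$ indices, by \eqref{eq:radii} and Lemma~\ref{lem:project} respectively. At least $c_1k/(2\kappa)$ indices are therefore good. We claim that, if $c_*$ is small enough, every good $j$ satisfies
\begin{equation}\label{eq:gap}
M_j-m_j\ge\beta^2\eps .
\end{equation}
Suppose not. By Markov's inequality, $G_{g^\star}(x)\ge M_j-2\beta^2\eps\ge c_0\eps/4$ on at least half of the $j$th sphere. For such an $x$, let $y\in g^\star(Z)$ attain the gain and let $v=\Pi_jy$. Then $\nrm v\ge c_0\eps/8$. Using the same $y$ to bound the gain at $v/\nrm v$ from below, we find
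\[
M_j\ge2\nrm v-\nrm y^2=G_{g^\star}(x)+\nrm v\cdot\Big\|x-\frac{v}{\nrm v}\Big\|^2 .
\]
Hence $x$ is within $C\beta$ of $v/\nrm v$. Also, $v$ is within $3\beta\eps$ of some $v'\in V_j\cup\{0\}$. For small $c_*$ we have $v'\ne0$, and the directions of $v$ and $v'$ differ by at most $2\nrm{v-v'}/\nrm v\le48\beta/c_0$. Half of the sphere is thus covered by $|V_j|$ caps of radius $C\beta$, where $C$ does not depend on $c_*$. This gives $1/2\le C\kappa^2\beta=Cc_*$, which is false for small $c_*$. The claim follows.

\emph{The perturbation.} Put $\alpha=\beta^2/(4C_1\kappa)$ and $\Delta=c_1\beta^2\eps/(4\kappa)$. For a unit vector $\theta_j\in H_j$, let $\sigma_{j,\theta_j}$ be the uniform distribution on the cap of radius $\alpha$ around $\theta_j$. Averaging $\sigma_{j,\theta_j}$ over $\theta_j\sim\sigma_j$ gives $\sigma_j$. For $\eta\in(0,1]$ to be chosen, define
\[
P_\theta=(1-\eta)P_0+\frac\eta k\sum_{j=1}^k\sigma_{j,\theta_j}.
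\]
On every sphere, $G_{g^\star}$ has average at least $m_j$ over some cap. On a good sphere, its average over the cap centered at its maximizer is at least $m_j+\beta^2\eps/2$, by \eqref{eq:gap} and the Lipschitz bound. Rotating each $H_j$ separately preserves both $\cG(Z)$ and $P_0$, and can move these caps to any prescribed positions. Consequently,
\begin{equation}\label{eq:oracle}
\sup_gP_\theta G_g\ge G^\star+\eta\Delta\qquad\text{for every }\theta .
\end{equation}

Now draw $\theta_j\sim\sigma_j$ independently, and run any estimator $\hat g$ on $n$ samples from $P_\theta$. With $D_j=(\sigma_{j,\theta_j}-\sigma_j)G_{\hat g}$, we have
\begin{equation}\label{eq:learner}
P_\theta G_{\hat g}\le G^\star+\frac\eta k\sum_jD_j,\qquad|D_j|\le4r_j(\hat g).
\end{equation}
Let $T=128\kappa\eps^2/\Delta$, which is at least $4\eps$. By \eqref{eq:radii}, at most $4\kappa k\eps^2/T^2$ indices have $r_j(\hat g)>T$. These contribute at most $32\kappa\eps^2/T=\Delta/4$ to $\frac1k\sum_jD_j$.

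For the remaining terms, fix $j$ and consider the experiment in which $\sigma_{j,\theta_j}$ is replaced by $\sigma_j$ in the sampling distribution. There $\theta_j$ is independent of $\hat g$, so $D_j\mathbf 1\{r_j(\hat g)\le T\}$ has mean zero. Given $\theta$, the $\chi^2$-divergence of one original sample from one modified sample is at most $C\eta^2/(k\alpha^3)$. The Kullback--Leibler divergence between the two experiments is at most $n$ times this quantity. By Pinsker's inequality,
\[
\E\big[D_j\mathbf 1\{r_j(\hat g)\le T\}\big]\le CT\eta\sqrt{\frac{n}{k\alpha^3}} .
\]
Choose $\eta=c(\Delta/T)\alpha^{3/2}\min\{1,\sqrt{k/n}\}$, with $c$ small enough that the right side is at most $\Delta/4$. Comparing \eqref{eq:oracle} and \eqref{eq:learner}, the excess risk averaged over $\theta$ is at least $\eta\Delta/2$. The lemma follows because $\Delta\asymp\kappa^{-5}\eps$, $T\asymp\kappa^6\eps$ and $\alpha\asymp\kappa^{-5}$.
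\end{proof}

For $Z=[0,L]$ we have $\eps_k=\min\{1,L/(2k)\}$, so $E_l\le4\min\{2^l,L^22^{-l}\}$. Summing two geometric series gives $\Lambda_J\le CL$ for every $J$. Take $k=\lceil L\rceil$, for which $\eps_k\ge1/4$. Lemma~\ref{lem:symmetry} then applies with a universal $\kappa$ and any sufficiently large $J$, and gives the proposition.
\end{proof}

\subsection{Extension to general latent spaces}\label{sec:general}

We now prove \eqref{eq:new}. Define
\[
\rho_n(Z)=\max_{1\le k\le n}\eps_k\sqrt{k/n}.
\]

\begin{theorem}[Lipschitz decoders]\label{thm:general}
For every compact metric space $Z$ of diameter at least $1$ and every $n\ge1$,
\[
\frac{c\,\rho_n(Z)}{\log^{C}(en)}\ \le\ \Mn(Z)\ \le\ C\rho_n(Z)\log^3(en).
\]
The upper bound is attained by empirical risk minimization.
\end{theorem}

For $Z=[0,L]^m$ with $m\ge2$ and $L\ge1$, we have $\rho_n(Z)\asymp\min\{1,Ln^{-1/m}\}$, with constants depending only on $m$. Decoders on $[0,1]^m$ that are H\"older with exponent $\nu\le1$ correspond to the metric $\nrm{z-z'}^\nu$, for which $\rho_n(Z)\asymp n^{-\min\{\nu/m,1/2\}}$. We have not optimized the logarithmic factors. They cannot all be removed from the upper bound, because $\rho_n(Z)\le\sqrt{k/n}$ for $k$-means, whose minimax rate has an extra factor $\sqrt{\log k}$ \citep{cao2027}.

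\begin{proof}
Write $\rho=\rho_n(Z)$. The assumption on the diameter gives $\eps_1\ge1/2$. Hence $\rho\ge1/(2\sqrt n)$, and the quantities in \eqref{eq:energy} satisfy
\begin{equation}\label{eq:Ebound}
E_l\le8\max_{k\le2^J}k\eps_k^2\qquad\text{for }0\le l\le J .
\end{equation}

\emph{Upper bound.} The excess risk of an empirical risk minimizer is at most $\E\sup_g(P-P_n)\ell_g$. Let $J=\lfloor\log_2n\rfloor$. Restricting the minimum in $\ell_g$ to $A_J$ changes the loss by at most $8\eps_{2^J}\le12\rho$. The restricted loss is
\[
\nrm x^2-\max_{a\in A_J}\ip{\tilde g(a)}{\tilde x},
\qquad\text{where }\tilde g=(2g,-\nrm g^2)\text{ and }\tilde x=(x,1).
\]
The increments of $\tilde g$ at level $l$ of the tree have norm at most $3b_l$.

Since the maximum is $1$-Lipschitz in $\ell_\infty$, it preserves the accuracy of empirical $L_\infty$ covers of its arguments. This is the covering step of \citet[Lemma 1]{foster2019}. We take the product of covers over the increments, instead of over the arguments themselves. Given the sample $x_1,\dots,x_n$, let $|v|=\max_t|\ip{v}{\tilde x_t}|$, so that $\E|\gamma|\le2\sqrt{\log(2n)}$. Use \eqref{eq:sudakov} to approximate every increment to accuracy $u/(J+1)$ in $|\cdot|$. Summing along paths approximates every $\tilde g(a)$ to accuracy $u$, and hence approximates the restricted loss to accuracy $u$ at every sample point. By \eqref{eq:Ebound}, the logarithm of the size of this cover is at most
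\[
\frac{C(J+1)^2\log(2n)}{u^2}\sum_{l=0}^JE_l\le\frac{Cn\rho^2\log^4(en)}{u^2}.
\]
The restricted losses take values in $[0,4]$. Symmetrization and Dudley's integral, truncated at $u_0=1/(2\sqrt n)$, now give
\[
\E\sup_g(P-P_n)\ell_g\le C\rho+Cu_0+C\rho\log^2(en)\int_{u_0}^4\frac{du}{u}\le C\rho\log^3(en).
\]

\emph{Lower bound.} Lemma~\ref{lem:symmetry} requires the covering radii to decay beyond the chosen index $k$. When they do not, we use a distribution on which most atoms go unobserved.

\begin{lemma}\label{lem:unseen}
If \eqref{eq:hyp} holds and $k\ge2^{12}\kappa n$, then $\Mn(Z)\ge\eps/2$.
\end{lemma}

\begin{proof}
Take mutually orthogonal subspaces $H_1,\dots,H_k$ of dimension $D$. Draw $u_j$ independently and uniformly from a fixed orthonormal basis of $H_j$, and let $P$ be uniform on $\{u_1,\dots,u_k\}$. The decoder \eqref{eq:bump} has gain at least $\eps-\eps^2/4\ge3\eps/4$ at every atom.

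Consider any estimator $\hat g$. At most $n$ atoms are observed. By \eqref{eq:radii}, they contribute at most $8\eps\sqrt{\kappa n/k}\le\eps/8$ to $PG_{\hat g}$. Given the sample and $\hat g$, an unobserved $u_j$ is still uniform on its basis, so $\E\ip{u_j}{y}^2\le1/D$ for each $y\in B$. Approximating $\hat g(Z)$ by $M$ of its points, we see that the conditional expected gain at $u_j$ is at most $4\eps_M+2\sqrt{M/D}$. By compactness of $Z$, we can choose $M$ and then $D$ so that this is at most $\eps/8$. The expected gain of $\hat g$ is then at most $\eps/4$.
\end{proof}

To combine the two lemmas, let $J$ be the least nonnegative integer such that
\[
\beta^22^J\ge2^{12}\kappa n,\qquad\text{where }\kappa=8(J+1)^3\text{ and }\beta=c_*\kappa^{-2}.
\]
Then $J\le C\log(en)$ and $n\le2^J\le C\kappa^5n$. Let $k$ maximize $k\eps_k^2$ over $1\le k\le2^J$. By \eqref{eq:Ebound}, condition \eqref{eq:hyp} holds, and $k\eps^2\ge n\rho^2$.

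If $k\le\beta^22^J$, then $\eps_{2^J}^2\le k\eps^2/2^J\le\beta^2\eps^2$, and Lemma~\ref{lem:symmetry} applies. Otherwise $k\ge2^{12}\kappa n$, and Lemma~\ref{lem:unseen} applies. In both cases,
\[
\Mn(Z)\ge c\kappa^{-24}\eps\min\{1,\sqrt{k/n}\}\ge c\kappa^{-24}\eps\sqrt{k/2^J}\ge c\kappa^{-27}\rho .
\]
Since $\kappa\le C\log^3(en)$, this completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Appert and Catoni(2021)]{appert2021}
G.~Appert and O.~Catoni. New bounds for $k$-means and information $k$-means. arXiv:2101.05728, 2021.

\bibitem[Bartlett et~al.(1998)]{bartlett1998}
P.~L. Bartlett, T.~Linder, and G.~Lugosi. The minimax distortion redundancy in empirical quantizer design. \emph{IEEE Transactions on Information Theory}, 44(5), 1998.

\bibitem[Biau and Fischer(2012)]{biau2012}
G.~Biau and A.~Fischer. Parameter selection for principal curves. \emph{IEEE Transactions on Information Theory}, 58(3), 2012.

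\bibitem[Cao(2027)]{cao2027}
Y.~Cao. Optimal rates for learning $k$-means. arXiv:2612.45100, 2027.

\bibitem[Cohen-Addad et~al.(2025)]{cohenaddad2025}
V.~Cohen-Addad, S.~Lattanzi, and C.~Schwiegelshohn. Almost optimal PAC learning for $k$-means. In \emph{Symposium on Theory of Computing}, 2025.

\bibitem[Delattre and Fischer(2020)]{delattre2020}
S.~Delattre and A.~Fischer. On principal curves with a length constraint. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 56(3), 2020.

\bibitem[Fefferman et~al.(2016)]{fefferman2016}
C.~Fefferman, S.~Mitter, and H.~Narayanan. Testing the manifold hypothesis. \emph{Journal of the American Mathematical Society}, 29(4), 2016.

\bibitem[Foster and Rakhlin(2019)]{foster2019}
D.~J. Foster and A.~Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

\bibitem[Hastie and Stuetzle(1989)]{hastie1989}
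T.~Hastie and W.~Stuetzle. Principal curves. \emph{Journal of the American Statistical Association}, 84(406), 1989.

\bibitem[K\'egl et~al.(2000)]{kegl2000}
B.~K\'egl, A.~Krzy\.zak, T.~Linder, and K.~Zeger. Learning and design of principal curves. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 22(3), 2000.

\bibitem[Koshevoy and Mosler(1997)]{koshevoy1997}
G.~Koshevoy and K.~Mosler. Zonoid trimming for multivariate distributions. \emph{Annals of Statistics}, 25(5), 1997.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Narayanan and Mitter(2010)]{narayanan2010}
H.~Narayanan and S.~Mitter. Sample complexity of testing the manifold hypothesis. In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem[Smola et~al.(2001)]{smola2001}
A.~J. Smola, S.~Mika, B.~Sch\"olkopf, and R.~C. Williamson. Regularized principal manifolds. \emph{Journal of Machine Learning Research}, 1, 2001.

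\end{thebibliography}

\end{document}
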